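\documentclass[a4paper,reqno,11pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{no}{Remark}[section]
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\title[]{On the cost of inspecting a fractional queue with catastrophes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A fractional $M/M/1$ queue with catastrophes is a Markovian queue with catastrophes run on an inverse stable clock of order $\alpha\in(0,1)$. Its parameters can be estimated at the square-root rate when every event is logged. In this work we determine what is left of this rate when the queue length is only read at $N$ times, chosen in $r$ rounds and before a deadline $T$. For positive arrival, service and catastrophe rates, and parameters in a compact set with non-empty interior, we prove that the minimax error in probability for each of the three rates is of order $\min\{r^{1-\alpha}N^{\alpha},T^{\alpha}\}^{-1/2}$. Hence no schedule fixed in advance does better than $N^{-\alpha/2}$, and the rate $N^{-1/2}$ requires a number of rounds proportional to $N$. In addition, we show that without a deadline a single round estimates $\alpha$ and the limit distribution at the rate $N^{-1/2}$.
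\end{abstract}

\maketitle

\section{Introduction}

A queueing model becomes useful once its parameters have been fitted to data, and the quality of the fit depends on how the system is watched. In the best case each arrival and each departure is logged. Often, however, one can only count the customers from time to time, and then the choice of these inspection times is part of the statistical problem. An overview of the usual observation schemes can be found in \cite{survey}.

Here we deal with the $M/M/1$ queue with catastrophes \cite{kumar} in its fractional version, where the waiting times between events follow Mittag-Leffler laws of order $\alpha\in(0,1)$. Fractional queues go back to Cahoy, Polito and Phoha \cite{fila}, and catastrophes were added by Ascione, Leonenko and Pirozzi \cite{alp}; see \cite{caputo,kataria} for recent developments. Souza and Rodriguez \cite{sr} computed the state probabilities, the mean and the variance of this model. By extending the moment method of \cite{cuw,fila}, they also obtained asymptotically normal estimators of $\alpha$ and of the arrival, service and catastrophe rates, whose errors decay as the inverse square root of the number of events. These estimators use the exact time and the type of every event. Since the waiting times have infinite mean, this amounts to watching, without interruption, a system that stays frozen for longer and longer periods.

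The aim of this work is to find how far that requirement can be relaxed. We allow $N$ readings of the queue length before a deadline $T$, which may be infinite. The readings are taken in $r$ rounds, and the times of a round may depend on the results of the earlier ones. We show that, for parameters in a compact set and all three rates positive, the optimal error for each rate is of order $n^{-1/2}$, where $n=\min\{r^{1-\alpha}N^\alpha,T^\alpha\}$. The lower bound holds for every scheme and every estimator, even when $\alpha$ and the limit distribution are known. The upper bound is attained by an explicit scheme that estimates all four parameters. Thus, without a deadline, an accuracy $\varepsilon$ costs of the order of $\varepsilon^{-2/\alpha}$ inspections if they are planned in advance, and of $\varepsilon^{-2}$ if they are planned one at a time. Moreover, the rate $N^{-1/2}$ is lost as soon as $r=o(N)$. For comparison, in two-armed bandit problems about $\log\log N$ batches already give the minimax rate of a fully sequential policy \cite{perchet}.

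Estimation from discrete data has been studied for Markovian queues \cite{ross}, for Markov chains seen after independent random gaps \cite{barsotti}, and for a compound Poisson walk on regular grids of any mesh \cite{duval}. For processes with an inverse stable clock, \cite{kerger} estimates the order from the number of constant periods in several paths. We know of no earlier lower bound over all inspection schemes for a fractional queue, and of no scheme with a matching rate. Our estimator borrows from \cite{duffie,ravner} the idea of sampling at Poisson times, at which the transition law is explicit. Those works treat Markov processes. Here the time until the system moves again is hidden and heavy-tailed, so it has to be eliminated from the estimating equations and kept under control by the design.

Section 2 describes the model and the inspection schemes, and contains the lower bound. Section 3 constructs the optimal scheme, and then shows that $\alpha$ and the limit distribution need only one round. Section 4 closes the paper with a summary and some questions.

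\section{The model and results}

Let $\{X_y\}_{y\ge0}$ be the $M/M/1$ queue with catastrophes, started from a known state, and let $P_{i,j}(y)$ be its transition probabilities. We build it from three independent Poisson processes: arrivals of rate $\lambda$, potential services of rate $\mu$, which have no effect on an empty system, and catastrophes of rate $\xi$, which empty the system. Let $\{B_y\}_{y\ge 0}$ be an independent stable subordinator with $\E[e^{-sB_y}]=e^{-ys^\alpha}$, and put
\[
C_t:=\inf\{y>0:B_y>t\},\qquad D_t:=B_{C_t},\qquad X^\alpha_t:=X_{C_t}.
\]
We call $C$ the clock, $y$ the operational time and $t$ the calendar time. The fractional forward equations in \cite[Definition 2.1]{sr} prescribe one-dimensional distributions only. The process $X^\alpha$ is their solution with Mittag-Leffler waiting times (see \cite{mnv}), and it is the one simulated and fitted in \cite[Section 3]{sr}. We write $P^\alpha_{i,j}(t):=\E[P_{i,j}(C_t)]$.

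The parameter $\omega=(\alpha,\lambda,\mu,\xi)$ belongs to a fixed compact set $\Theta\subset(0,1)\times(0,\infty)^3$ with non-empty interior. The notation $f\lesssim g$ means that $f\le Ag$ for a constant $A$ depending only on $\Theta$. Unless otherwise stated, all the constants are positive and depend only on $\Theta$.

Let $\theta:=\lambda+\mu+\xi$. For $q\ge0$, the equation
\begin{equation}\label{root}
\frac{\lambda}{x}+\mu x-\theta=q
\end{equation}
has a unique root in $(0,1)$, which is the strictly decreasing function
\[
x(q)=\frac{q+\theta-\sqrt{(q+\theta)^2-4\lambda\mu}}{2\mu}.
\]
Put $\rho:=x(0)$. The balance equations show that $\pi_j:=(1-\rho)\rho^j$ is the stationary law of $X$. Drive a copy of $X$ started from $i$ and a stationary copy by the same Poisson processes. They agree after the first catastrophe, and with probability $\pi_i$ they agree from the start. Hence
\begin{equation}\label{coupling}
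|P_{i,j}(y)-\pi_j|\le(1-\pi_i)e^{-\xi y}.
\end{equation}
In particular $\pi$ is also the limit distribution of $X^\alpha_t$.

\begin{defn}
A \emph{budget} is a triple $(N,r,T)$, with integers $1\le r\le N$ and $T\in[1,\infty]$. An \emph{inspection scheme} with this budget works in at most $r$ rounds. In each round it chooses a finite list of times, later than all the previous ones, and then it reads $X^\alpha$ at these times. The list is a measurable function of the earlier readings and of an auxiliary random element $U$, independent of $(X,B)$, whose law does not depend on $\omega$. There are at most $N$ inspections in total, and none after time $T$. The \emph{data} consist of $U$ and the readings, and an \emph{estimator} is a measurable function of the data. The \emph{effective sample size} is
\begin{equation}\label{neff}
n:=\min\{r^{1-\alpha}N^\alpha,\;T^\alpha\}.
\end{equation}
\end{defn}

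The case $r=1$ covers all deterministic or randomized schedules, and $r=N$ covers all sequential rules. Theorems \ref{lower} and \ref{upper} show that $n^{-1/2}$ is the optimal error. We first gather some standard facts about the clock.

\begin{lema}\label{clock}
Let $t,y,q,s>0$.
\begin{enumerate}[(i)]
\item $\E[C_t]=t^\alpha/\Gamma(1+\alpha)$, and $D_t$ has the law of $t(1+Z)$, where $Z$ has density
\[
\frac{\sin\pi\alpha}{\pi}\,\frac{z^{-\alpha}}{1+z},\qquad z>0.
\]
In particular $P(Z>z)\le z^{-\alpha}$.
\item If $H$ is an independent exponential variable of rate $s$, then $C_H$ is exponential of rate $s^\alpha$.
\item $P(B_y>t)\le2yt^{-\alpha}$ and $\E[e^{-qC_t}]\le 2/(qt^\alpha)$.
\end{enumerate}
\end{lema}

\begin{proof}
Part (i) gives the renewal function and the overshoot law of the stable subordinator, see \cite[Chapter III]{bertoin}. For (ii), note that $P(C_H>y)=P(B_y<H)=e^{-ys^\alpha}$. For (iii), take $s=1/t$, so that $P(H\le t)\ge1/2$. Then $P(B_y>t)\le 2P(B_y>H)\le 2ys^\alpha$ and $\E[e^{-qC_t}]\le2\E[e^{-qC_H}]\le 2s^\alpha/q$.
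\end{proof}

Let $\F_t$ be generated by $B$ and the three Poisson processes up to the operational time $C_t$. The variable $D_t$ is $\F_t$-measurable, although it is not observed. Since $C_t$ is a stopping time, the strong Markov property gives the following regeneration property.
\begin{enumerate}
\item[(R)] The processes $C$ and $X^\alpha$ are constant on $[t,D_t]$. Given $\F_t$, the increments of $B$ and of the Poisson processes after $C_t$ have their original law. So, from calendar time $D_t$ on, the clock and the queue evolve as a new copy started from the state $X^\alpha_t$.
\end{enumerate}
By induction, (R) holds along any increasing sequence of random times in which each time is determined by the $\sigma$-field of the preceding one and by independent auxiliary variables, which we add to the $\sigma$-fields as they are used. This covers all the times considered below.

\subsection{The information in one round}

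Two consecutive readings carry little information on the rates if the clock has hardly moved between them. If it has moved a lot, a catastrophe has probably occurred, and the second reading tells little beyond $\rho$. The next lemma quantifies both effects, uniformly in the initial state. We denote the Kullback--Leibler divergence by $\KL$, and we put
\[
g(y):=\min\{y,\,e^{-\xi y/3}\}.
\]

\begin{lema}\label{onestep}
There is $\varepsilon_0>0$ with the following property. Let $\omega,\omega'\in\Theta$ have the same value of $\rho$, with $\varepsilon:=|\omega-\omega'|\le\varepsilon_0$, and let $P'_{i,j}$ be the transition probabilities under $\omega'$. Then
\[
\KL\big(P'_{i,\cdot}(y)\,\|\,P_{i,\cdot}(y)\big)\lesssim\varepsilon^2g(y),\qquad i\ge0,\ y\ge0.
\]
\end{lema}

\begin{proof}
The divergence between Poisson processes of rates $\lambda'$ and $\lambda$ on $[0,y]$ is
\[
y\big(\lambda'\ln(\lambda'/\lambda)-\lambda'+\lambda\big)\le y(\lambda'-\lambda)^2/\lambda.
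\]
Since $X_y$ is a function of the three Poisson processes on $[0,y]$, we get the bound $\lesssim\varepsilon^2y$.

For the other bound, extend the Poisson processes to negative times. Let $-S$ be the time of the last catastrophe before $0$, and let $W$ consist of $S$ and of the arrivals and potential services in $(-S,0]$. Let $Q$ be the queue length at time $0$ of a system that is empty at time $-S$, and let $Q_y$ be that of a system started from $i$ at time $-y$. Both are functions of $W$ which do not involve the parameters. Their laws under $\omega$ are $\pi$ and $P_{i,\cdot}(y)$, and $Q=Q_y$ on $\{S<y\}$.

If $W$ contains $k_a$ arrivals and $k_s$ potential services, its likelihood ratio is
\[
L=\frac{\xi'}{\xi}\Big(\frac{\lambda'}{\lambda}\Big)^{k_a}\Big(\frac{\mu'}{\mu}\Big)^{k_s}e^{-(\theta'-\theta)S}.
\]
Thus $|\ln L|\lesssim\varepsilon(1+S+k_a+k_s)$. Taking expectations under $\omega$, we have
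\[
\E\big[e^{c(S+k_a+k_s)}\big]=\E\big[e^{S(c+(\lambda+\mu)(e^c-1))}\big]\lesssim1
\]
for a small $c>0$. Therefore $\E[(L-1)^4]\lesssim\varepsilon^4$ if $\varepsilon_0$ is small enough.

Let $\varphi:=\E[L-1\mid Q_y]$, so that $1+\varphi$ is the likelihood ratio of $Q_y$ and $\E[\varphi^4]\lesssim\varepsilon^4$. The two stationary laws coincide, so $\E[(L-1)\one_{\{Q=j\}}]=0$ for every $j$. By the Cauchy--Schwarz inequality,
\[
\E|\varphi|=\sum_{j\ge0}\big|\E\big[(L-1)(\one_{\{Q_y=j\}}-\one_{\{Q=j\}})\big]\big|
\le2\,\E\big[|L-1|\one_{\{S\ge y\}}\big]\lesssim\varepsilon e^{-\xi y/2}.
\]
The divergence is at most $\E[\varphi^2]$, and H\"older's inequality gives
\[
\E[\varphi^2]\le(\E|\varphi|)^{2/3}(\E[\varphi^4])^{1/3}\lesssim\varepsilon^2e^{-\xi y/3}.\qedhere
\]
\end{proof}

So the useful intervals are those on which the clock advances by an amount of order one. We now show that $m$ intervals chosen in advance are worth, on average, at most a constant times $m^\alpha$ useful ones, wherever they are placed.

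\begin{lema}\label{partition}
For every $m\ge1$ and all deterministic times $0\le t_0\le t_1\le\dots\le t_m$,
\[
\sum_{k=1}^m\E\big[g(C_{t_k}-C_{t_{k-1}})\big]\lesssim m^\alpha.
\]
\end{lema}

\begin{proof}
Let $\beta:=\min\{\alpha,1-\alpha\}$ and $\gamma:=1-\alpha-\beta\in[0,1)$. We claim that, for $0\le u<t$,
\begin{equation}\label{interval}
\E\big[e^{-\xi(C_t-C_u)/3}\one_{\{C_t>C_u\}}\big]\lesssim t^{-\beta}\Big(\frac{t-u}{t}\Big)^{\gamma}.
\end{equation}
Lemma \ref{clock}(iii) gives $\E[e^{-\xi C_v/3}]\lesssim\min\{1,v^{-\alpha}\}\le v^{-\beta}$. So, by (R), the left side of \eqref{interval} is
\[
\lesssim\E\big[(t-D_u)^{-\beta}\one_{\{D_u<t\}}\big].
\]
This settles the case $u=0$, as $D_0=0$. For $u>0$, the density of $D_u$ at $v>u$ is at most $u^\alpha v^{-1}(v-u)^{-\alpha}$. If $u\ge t/2$, the last expectation is at most
\[
u^{\alpha-1}\int_u^t(v-u)^{-\alpha}(t-v)^{-\beta}dv\lesssim t^{\alpha-1}(t-u)^\gamma,
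\]
which is \eqref{interval}. If $u<t/2$, it suffices to obtain the bound $\lesssim t^{-\beta}$. The event $\{D_u\le3t/4\}$ contributes at most $(t/4)^{-\beta}$. On $(3t/4,t)$ the density is $\lesssim1/t$, so this range also contributes $\lesssim t^{-\beta}$. This proves the claim.

We may discard the intervals of length zero. Since $g(y)\le y$, those with $t_k\le m$ contribute at most $\E[C_m]\lesssim m^\alpha$. For $j\ge0$, consider those with $2^jm<t_k\le2^{j+1}m$. There are at most $m$ of them, and their relative lengths $(t_k-t_{k-1})/t_k$ add up to at most $2$. By \eqref{interval} and concavity, they contribute
\[
\lesssim(2^jm)^{-\beta}m^{1-\gamma}=2^{-j\beta}m^\alpha.
\]
It remains to sum over $j$.
\end{proof}

\subsection{The lower bound}

\begin{teo}\label{information}
Let $\omega,\omega'\in\Theta$ have the same values of $\alpha$ and $\rho$, with $|\omega-\omega'|\le\varepsilon_0$. For any inspection scheme with budget $(N,r,T)$, the laws $P_\omega$ and $P_{\omega'}$ of the data satisfy
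\[
\KL(P_{\omega'}\,\|\,P_\omega)\lesssim n\,|\omega-\omega'|^2.
\]
\end{teo}

\begin{proof}
Adding the whole path of $B$ to the data can only increase the divergence, and $(U,B)$ has the same law under both parameters. Let $\tau_0=0$, let $\tau_1\le\dots\le\tau_N$ be the inspection times, the last one being repeated if necessary, and put $Y_k:=X^\alpha_{\tau_k}$ and $y_k:=C_{\tau_k}-C_{\tau_{k-1}}$. The variable $y_k$ is a function of $(U,B,Y_0,\dots,Y_{k-1})$. Given these, $Y_k$ has law $P_{Y_{k-1},\cdot}(y_k)$ under $\omega$ and $P'_{Y_{k-1},\cdot}(y_k)$ under $\omega'$. The chain rule and Lemma \ref{onestep} give
\[
\KL(P_{\omega'}\,\|\,P_\omega)\lesssim|\omega-\omega'|^2\;\E_{\omega'}\Big[\sum_{k=1}^Ng(y_k)\Big].
\]
If $T<\infty$, the sum is at most $C_T$, whose mean is $\lesssim T^\alpha$.

To obtain the other bound, include $U$ in $\F_0$. Let $t_0$ be the last inspection time before round $l$, with $t_0=0$ if there is none, and let $t_1<\dots<t_{m_l}$ be the times of that round. They are $\F_{t_0}$-measurable. By (R), given $\F_{t_0}$, the increments of the clock in this round are those of a new clock between the times $\max\{t_k-D_{t_0},0\}$. By Lemma \ref{partition}, the conditional mean of the contribution of the round is $\lesssim m_l^\alpha$. Finally, $\sum_{l\le r}m_l\le N$, so concavity gives $\sum_{l\le r}m_l^\alpha\le r^{1-\alpha}N^\alpha$.
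\end{proof}

\begin{teo}\label{lower}
Let $\omega$ be an interior point of $\Theta$. Let $\psi$ be a continuously differentiable real function of the parameter, whose gradient at $\omega$ is not a linear combination of the gradients of $\alpha$ and $\rho$. Then there is $c=c(\omega,\psi,\Theta)>0$ with the following property. For every budget there is $\omega'\in\Theta$, with the same $\alpha$ and $\rho$ as $\omega$ and with $|\omega'-\omega|\le n^{-1/2}$, such that every scheme with this budget and every estimator $\hat\psi$ satisfy
\[
\max_{w\in\{\omega,\omega'\}}P_w\big(|\hat\psi-\psi(w)|\ge c\,n^{-1/2}\big)\ge\frac13.
\]
The hypothesis on $\psi$ holds for $\lambda$, $\mu$, $\xi$ and $\theta$, and for the proportions $\lambda/\theta$, $\mu/\theta$ and $\xi/\theta$.
\end{teo}

\begin{proof}
We use Le Cam's two-point method \cite[Chapter 2]{tsybakov}. By \eqref{root}, the parameters with given values of $\alpha$ and $\rho$ form an open piece of a two-dimensional plane, on which
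\[
\xi=(1-\rho)(\lambda/\rho-\mu).
\]
Since $\partial\rho/\partial\xi<0$, the gradients of $\alpha$ and $\rho$ are independent, so they span the normal space of this plane. Hence there is a unit vector $v$, parallel to the plane, with $\nabla\psi(\omega)\cdot v\ne0$.

Put $\omega':=\omega+\delta n^{-1/2}v$, and recall that $n\ge1$. If $\delta\in(0,1)$ is small enough, independently of the budget, then $\omega'\in\Theta$ and $|\psi(\omega')-\psi(\omega)|\ge2cn^{-1/2}$ for some $c>0$. By Theorem \ref{information} and Pinsker's inequality, we may also assume that $P_\omega$ and $P_{\omega'}$ are at total variation distance at most $1/3$. The two events $\{|\hat\psi-\psi(w)|<cn^{-1/2}\}$, $w\in\{\omega,\omega'\}$, are disjoint. Thus the two probabilities in the statement add up to at least $2/3$.

For the last assertion, note that $(0,\lambda,\mu,\xi)$ and $(0,0,1,\rho-1)$ are parallel to the plane. Along the first vector, $\lambda$, $\mu$, $\xi$ and $\theta$ have positive derivatives. Along the second, $\lambda$ is constant, $\xi$ has derivative $\rho-1$ and $\theta$ has derivative $\rho$. So $\lambda/\theta$ and $\xi/\theta$ have negative derivatives, and $\mu/\theta$ has a positive one.
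\end{proof}

\begin{no}
The proofs show that the bound remains true if the whole path of the clock is disclosed once the inspections are over. The loss comes from having to place the inspections before knowing when the system will move.
\end{no}

\section{Estimation of parameters}

We now construct a scheme that attains the bound of Theorem \ref{lower}. It alternates two phases. A batch of about $m$ inspections collects information. Then a search, with increasing gaps, waits for the queue to move, so that the next batch is not spent on a frozen system.

Let $\alpha_0$ be the smallest value of $\alpha$ in $\Theta$, and let $\kappa:=1+1/\alpha_0$. A \emph{labelled gap} is an exponential variable $H$ of rate $1$ which, given $H$, receives the label $s\in\{1,\dots,5\}$ with probability $e^{-(s-1)H}/5$, and no label otherwise.

\begin{alg}[Batch and search, with a real parameter $m\ge1$]\label{algo}
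Start with $\sigma=0$ and repeat the following \emph{cycle}.
\begin{enumerate}[1)]
\item \emph{Batch (one round).} Draw an exponential variable $\mathcal E$ of rate $1$ and labelled gaps $H_1,H_2,\dots$, all independent. Inspect at $\sigma+H_1,\ \sigma+H_1+H_2,\dots$, up to and including the first of these times that exceeds $\sigma+m(1+\mathcal E)$. Call this time $\tau$.
\item \emph{Records.} Whenever a gap of the batch has label $s$, begins with the reading $0$ and ends with a reading $j\ge1$, store $j$ as a \emph{record of type $s$}.
\item \emph{Search (one round for each inspection).} Inspect at $\tau+mj^\kappa$, $j=1,2,\dots$, until the reading differs from $X^\alpha_\tau$. Take the time of that reading as the new $\sigma$.
\end{enumerate}
\end{alg}

\subsection{The records and their law}

For the moment we let the algorithm run with no budget. Let $G_{s,1},G_{s,2},\dots$ be the successive records of type $s$, and put $x_s:=x(s^\alpha)$. Although $X^\alpha$ is not a Markov process, the records form an exact random sample. In the next statement, a finite list of records is completed by independent variables with the law \eqref{geometric}; Lemma \ref{yield} will imply that the lists are almost surely infinite.

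\begin{lema}\label{records}
The variables $G_{s,k}$, $1\le s\le5$, $k\ge1$, are independent, and
\begin{equation}\label{geometric}
P(G_{s,k}=j)=(1-x_s)x_s^{j-1},\qquad j\ge1.
\end{equation}
\end{lema}

\begin{proof}
By the forward equations, the law $\int_0^\infty qe^{-qy}P_{0,j}(y)dy$, $j\ge0$, solves the balance equations of the queue with catastrophe rate $\xi+q$. So it equals $(1-x(q))x(q)^j$. By Lemma \ref{clock}(ii),
\begin{equation}\label{laplace}
\int_0^\infty se^{-st}P^\alpha_{0,j}(t)\,dt=(1-x_s)x_s^j.
\end{equation}
(Here $1/x_s$ is the larger zero of the quadratic in \cite[Theorem 2.4]{sr}.)

Reveal the gaps one at a time. Suppose that a gap begins at time $t$ with the reading $0$, and let $d:=D_t-t$. For $j\ge1$, property (R) and \eqref{laplace} give
\[
P(\text{label }s,\text{ next reading }j\mid\F_t)=\frac15\int_d^\infty e^{-sh}P^\alpha_{0,j}(h-d)\,dh=\frac{e^{-sd}}{5s}(1-x_s)x_s^j.
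\]
The hidden delay $d$ appears only in a factor that does not depend on $j$. Hence, given the past and given that a record of type $s$ is produced, this record has the law \eqref{geometric}.

Take bounded functions $f_{s,k}$ with mean one under \eqref{geometric}, all but finitely many being identically one. The product of the $f_{s,k}(G_{s,k})$ over the records produced so far is a bounded martingale, indexed by the inspections. Thus $\E[\prod_{s,k}f_{s,k}(G_{s,k})]=1$, which proves the lemma.
\end{proof}

The reason for using five labels is the following.

\begin{lema}\label{identify}
Let $\Phi(\omega):=(x_1,\dots,x_5)$. On $(0,1)\times(0,\infty)^3$ the map $\Phi$ is injective and its Jacobian has rank four. Consequently $|\omega-\omega'|\lesssim|\Phi(\omega)-\Phi(\omega')|$ for $\omega,\omega'\in\Theta$.
\end{lema}

\begin{proof}
Fix $\omega$, and let $\mathcal V$ be the space spanned by the functions $1$, $x(q)$ and $1/x(q)$ on $(0,\infty)$. By \eqref{root}, the second derivative of any $f\in\mathcal V$ is a multiple of
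\[
x''(q)=2\lambda\,[(q+b_-)(q+b_+)]^{-3/2},\qquad b_\pm:=\theta\pm2\sqrt{\lambda\mu}>0.
\]
Let $F$ be a function whose second derivative is a non-zero multiple of $q^{\gamma-2}$, for some real $\gamma$. The logarithm of $q^{\gamma-2}[(q+b_-)(q+b_+)]^{3/2}$ is a strictly convex function of $\ln q$, so it takes each value at most twice. Hence $F''-f''$ has at most two zeros, and by Rolle's theorem $F-f$ has at most four. It follows that neither $q^\gamma$, with $\gamma\notin\{0,1\}$, nor $q\ln q$ can agree with an element of $\mathcal V$ at the five points $q_s:=s^\alpha$.

Suppose that $\Phi(\omega')=\Phi(\omega)$. Then \eqref{root}, written for $\omega'$, gives
\[
q_s^{\alpha'/\alpha}=\lambda'/x(q_s)+\mu'x(q_s)-\theta',\qquad s=1,\dots,5.
\]
So $\alpha'=\alpha$. Now $(\lambda'-\lambda)/x+(\mu'-\mu)x-(\theta'-\theta)$ vanishes at five distinct values of $x$, and therefore $\omega'=\omega$.

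Next, let $(\dot\alpha,\dot\lambda,\dot\mu,\dot\xi)$ lie in the kernel of the Jacobian, and put $\dot\theta:=\dot\lambda+\dot\mu+\dot\xi$. By differentiating \eqref{root} we get
\[
(\dot\alpha/\alpha)\,q_s\ln q_s=\dot\lambda/x(q_s)+\dot\mu\,x(q_s)-\dot\theta,\qquad s=1,\dots,5.
\]
As before, $\dot\alpha=0$, and then the whole vector is zero.

If the last assertion failed, there would be convergent sequences $\omega_k\ne\omega_k'$ in $\Theta$ with $|\Phi(\omega_k)-\Phi(\omega'_k)|/|\omega_k-\omega_k'|\to0$. By injectivity they have the same limit. Any accumulation point of $(\omega_k-\omega_k')/|\omega_k-\omega_k'|$ would then be a unit vector in the kernel of the Jacobian at that limit.
\end{proof}

\subsection{The cost of the scheme, and the optimal rate}

Let $0=\sigma_1<\sigma_2<\cdots$ be the starting times of the cycles, and let $J_k$ be the number of inspections in the $k$th search. Let $R_k:=(D_{\sigma_k}-\sigma_k)/m$ be the time, in units of $m$, for which the clock stays frozen when the $k$th batch begins. Put
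\[
b:=1-\frac1\kappa=\frac1{1+\alpha_0},\qquad p:=\alpha b.
\]
Then $1/\kappa\le p<1$, and $\alpha-p$ is bounded away from zero. So Lemma \ref{clock}(i) gives $\E[(1+Z)^p]\lesssim1$. The next lemma says that the searches prevent $R_k$ from growing, at a bounded mean cost for each cycle.

\begin{lema}\label{cycle}
For all $k\ge1$, $m\ge1$, $\omega\in\Theta$ and every initial state,
\[
\E[R_k^p]\lesssim1,\qquad\E[J_k]\lesssim1,\qquad\E[C_{\sigma_{k+1}}-C_{\sigma_k}]\lesssim m^\alpha.
\]
\end{lema}

\begin{proof}
We first study the $k$th search. Suppose that it begins at $\tau$ with the reading $i$, and condition on $\F_\tau$. We measure time from $\tau$ in units of $m$, so that the inspections take place at the grid points $j^\kappa$. For $u\ge0$, let $\bar u:=(\lfloor u^{1/\kappa}\rfloor+2)^\kappa$ be the second grid point after $u$. Then
\begin{equation}\label{grid}
1\le\bar u-u\lesssim(1+u)^b.
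\end{equation}
Define
\[
u_1:=\frac{D_\tau-\tau}{m},\qquad u_{l+1}:=\frac{D_{\tau+m\bar u_l}-\tau}{m},
\]
and let $\Lambda$ be the first $l$ for which the queue length at $\bar u_l$ differs from $i$. The clock is constant on $[0,u_1]$ and on each $[\bar u_l,u_{l+1}]$. Hence the search ends at a point of $(u_l,\bar u_l]$ for some $l\le\Lambda$.

Let $\mathcal G_1:=\F_\tau$ and $\mathcal G_{l+1}:=\F_{\tau+m\bar u_l}$, so that $u_l$ and the event $\{\Lambda\ge l\}$ are $\mathcal G_l$-measurable. By \eqref{coupling} we have $1-P_{i,i}(y)\ge\rho(1-e^{-\xi y})$, and by Lemma \ref{clock}(iii) we have $P(C_1\ge1/4)\ge1/2$. So there is $c\in(0,1)$ such that $1-P^\alpha_{i,i}(t)\ge c$ for all $i$ and all $t\ge1$. By (R) and \eqref{grid},
\begin{equation}\label{detect}
P(\Lambda=l\mid\mathcal G_l)\ge c\qquad\text{on }\{\Lambda\ge l\}.
\end{equation}
Also by (R), given $\mathcal G_l$, the increment $u_{l+1}-u_l$ has the law of $(\bar u_l-u_l)(1+Z)$. Setting $V_l:=(1+u_l)^p$, we obtain
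\begin{equation}\label{increment}
\E[(u_{l+1}-u_l)^p\mid\mathcal G_l]\lesssim V_l^{\,b}.
\end{equation}
Since $V_{l+1}\le V_l+(u_{l+1}-u_l)^p$ and $b<1$, we deduce that on $\{\Lambda\ge l\}$
\[
\E\big[V_{l+1}\one_{\{\Lambda>l\}}\mid\mathcal G_l\big]\le(1-c)V_l+AV_l^{\,b}\le(1-c/2)V_l+A'.
\]
Thus $v_l:=\E[V_l\one_{\{\Lambda\ge l\}}\mid\F_\tau]$ satisfies $v_{l+1}\le(1-c/2)v_l+A'(1-c)^{l-1}$. As $v_1=V_1\ge1$, it follows that
\begin{equation}\label{drift}
\E\Big[\sum_{l\le\Lambda}V_l\,\Big|\,\F_\tau\Big]\lesssim V_1,\qquad
\E\Big[\sum_{l\le\Lambda}V_l^{\,b}\,\Big|\,\F_\tau\Big]\lesssim V_1^{\,b}.
\end{equation}
The second bound comes from the first by H\"older's inequality, because $\E[\Lambda\mid\F_\tau]\le1/c$ by \eqref{detect}.

We use \eqref{drift} three times. First, $J_k\le u_\Lambda^{1/\kappa}+2\le3V_\Lambda$. Second, the advance of the clock on $(u_l,\bar u_l]$ has mean $\lesssim m^\alpha(\bar u_l-u_l)^\alpha\lesssim m^\alpha V_l$ given $\mathcal G_l$. Third, if the search ends in $(u_l,\bar u_l]$, then $R_{k+1}\le u_{l+1}-u_l$ because $D$ is non-decreasing; so $R_{k+1}^p\le\sum_{l\le\Lambda}(u_{l+1}-u_l)^p$, and \eqref{increment} applies. Therefore
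\begin{equation}\label{search}
\E[J_k\mid\F_\tau]\lesssim V_1,\qquad\E[C_{\sigma_{k+1}}-C_\tau\mid\F_\tau]\lesssim m^\alpha V_1,\qquad\E[R_{k+1}^p\mid\F_\tau]\lesssim V_1^{\,b}.
\end{equation}

We turn to the $k$th batch. Its length $S:=\tau-\sigma_k$ is independent of $\F_{\sigma_k}$ and of the queue, and has mean $2m+1$. By (R), the mean advance of the clock during the batch is $\lesssim\E[S^\alpha]\lesssim m^\alpha$. If $S\le mR_k$, then $u_1\le R_k$. Otherwise, given $S$ and $\F_{\sigma_k}$, the variable $u_1$ has the law of $(S/m-R_k)Z$. Hence $\E[V_1]\lesssim1+\E[R_k^p]$. By \eqref{search} and Jensen's inequality,
\[
\E[R_{k+1}^p]\le A''\big(1+\E[R_k^p]\big)^b.
\]
Since $R_1=0$ and $b<1$, the sequence $\E[R_k^p]$ is bounded by a constant depending only on $\Theta$. So $\E[V_1]\lesssim1$ in every cycle, and \eqref{search} gives the other two assertions.
\end{proof}

\begin{lema}\label{yield}
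For every $\eta\in(0,1)$ there is $A=A(\eta,\Theta)\ge1$ with the following property. For all $m\ge1$, all integers $\nu\ge1$, all $\omega\in\Theta$ and every initial state, with probability at least $1-\eta$, Algorithm \ref{algo} obtains $\nu$ records of each type within its first $1+A\nu m^{-\alpha}$ rounds, within its first $A\nu m^{1-\alpha}$ inspections, and by time $A\nu^{1/\alpha}$.
\end{lema}

\begin{proof}
We begin by counting records in the $k$th batch. Condition on $\F_{\sigma_k}$, and move the origins of calendar and operational time to $D_{\sigma_k}$ and $C_{\sigma_k}$. The infinite sequence $H_1,H_2,\dots$ of this cycle defines a Poisson process $\Pi$ of rate one, independent of the queue and of $\mathcal E$. We generate the label of each gap from an independent uniform mark attached to its right end.

Call an integer $j\ge1$ \emph{good} if the following holds in the operational interval $(j-1,j]$. The three driving Poisson processes have exactly two points there, a catastrophe in the first quarter and an arrival in the third quarter; and $B$ increases by more than one on each of the second and fourth quarters. These events are independent, and their common probability is bounded away from zero on $\Theta$. If $j$ is good and the arrival occurs at $y$, then $B$ is almost surely continuous at $y$. Writing $t_j:=B_y$, we have
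\[
X^\alpha=0\text{ on }[t_j-1,t_j),\qquad X^\alpha=1\text{ on }[t_j,t_j+1],\qquad[t_j-1,t_j+1]\subset(B_{j-1},B_j).
\]
Call a good $j$ \emph{$s$-productive} if $\Pi$ has points in both $(t_j-1,t_j)$ and $(t_j,t_j+1)$, and the gap containing $t_j$ has label $s$. The windows $[t_j-1,t_j+1]$ are disjoint. So, given $B$ and the driving processes, these events are independent, and they have a common non-random probability, at least $(1-e^{-1})^2e^{-8}/5$. Hence the number $M_s(\ell)$ of $s$-productive $j\le\ell$ is binomial, with $\ell$ trials and success probability at least some $c_0>0$. Moreover,
\begin{equation}\label{cover}
\text{if }R_k+B_\ell/m\le1+\mathcal E,\text{ the batch gives at least $M_s(\ell)$ records of type $s$ by time }B_\ell.
\end{equation}

By Chebyshev's inequality there is an integer $A_1=A_1(\eta,\Theta)$ such that, for every $\nu\ge1$, we have $\min_sM_s(A_1\nu)\ge\nu$ with probability at least $1-\eta/3$. Put $\delta:=\eta/(6A_1)$.

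\smallskip
\emph{Case 1: $\nu\le\delta m^\alpha$.} We use only the first batch, for which $R_1=0$. Let $\ell:=A_1\nu$ and $t:=(\nu/\delta)^{1/\alpha}\le m$. By Lemma \ref{clock}(iii), $P(B_\ell>t)\le\eta/3$. By Markov's inequality, $\Pi$ has more than $3t/\eta$ points in $[0,t]$ with probability at most $\eta/3$. By \eqref{cover}, with probability at least $1-\eta$ the required records are obtained in the first round, by time $t$, and within $3t/\eta$ inspections. This suffices, because $\nu^{1/\alpha}\le\nu m^{1-\alpha}$ in this case.

\smallskip
\emph{Case 2: $\nu>\delta m^\alpha$.} Let $\ell:=\lceil m^\alpha\rceil$. Since $M_s(\ell)\le\ell$ and its mean is at least $c_0\ell$, we have $P(M_s(\ell)\ge c_0\ell/2)\ge c_0/2$. By Lemmas \ref{clock}(iii) and \ref{cycle}, there is $L=L(\eta,\Theta)$ such that
\[
P(B_\ell>Lm)\le c_0/4\qquad\text{and}\qquad P(R_k>L)\le\eta/6\quad\text{for all }k.
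\]
Let $I_{k,s}$ be the indicator that the $k$th batch gives at least $c_0m^\alpha/2$ records of type $s$. By \eqref{cover}, and by requiring $\mathcal E\ge2L$, we get
\[
\E[I_{k,s}\mid\F_{\sigma_k}]\ge c_1:=c_0e^{-2L}/4\qquad\text{on }\{R_k\le L\}.
\]
Consider the first $K$ cycles. With probability at least $1-\eta/3$, at least half of them have $R_k\le L$. Each of the five martingale sums $\sum_{k\le K}(I_{k,s}-\E[I_{k,s}\mid\F_{\sigma_k}])$ has variance at most $K$, so it falls below $-c_1K/4$ with probability at most $16/(c_1^2K)$. Hence, outside an event of probability at most $\eta/3+80/(c_1^2K)$, these cycles give at least $c_0c_1Km^\alpha/8$ records of each type. Take
\[
K:=\lceil A_2\nu m^{-\alpha}\rceil,\qquad A_2:=\max\Big\{\frac{8}{c_0c_1},\frac{240}{c_1^2\eta\delta}\Big\}.
\]
Then $K\le2A_2\nu m^{-\alpha}$, and we have $\nu$ records of each type with probability at least $1-2\eta/3$.

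It remains to bound the cost, for which we return to the original time origins. A batch has on average $2m+1$ inspections. So, by Lemma \ref{cycle} and Markov's inequality, there is $A_3=A_3(\eta,\Theta)$ such that, with probability at least $1-\eta/6$, the first $K$ cycles use at most $A_3K$ rounds and $A_3Km$ inspections, and $C_{\sigma_{K+1}}\le y:=A_3Km^\alpha$. On this event $\sigma_{K+1}\le D_{\sigma_{K+1}}\le B_y$. By Lemma \ref{clock}(iii), $B_y\le(12y/\eta)^{1/\alpha}$ with probability at least $1-\eta/6$. Inserting the bound on $K$ completes the proof.
\end{proof}

Given a budget $(N,r,T)$, run Algorithm \ref{algo} with $m=N/r$, and drop all the inspections that come after the $N$th one, after round $r$, or after time $T$. This is an inspection scheme with that budget, and it depends on $\Theta$ only through $\alpha_0$. Let $\bar G_s$ be the mean of the records of type $s$ that it collects, with $\bar G_s:=1$ if there are none. Define
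\begin{equation}\label{estimator}
\hat x_s:=1-\frac1{\bar G_s},\qquad\hat\omega\in\operatorname*{arg\,min}_{w\in\Theta}\big|\Phi(w)-(\hat x_1,\dots,\hat x_5)\big|,
\end{equation}
where ties are broken lexicographically.

\begin{teo}\label{upper}
For every $\eta\in(0,1)$ there is $A^*=A^*(\eta,\Theta)$ such that, for every budget, every initial state and every $\omega\in\Theta$,
\[
P_\omega\big(|\hat\omega-\omega|>A^*n^{-1/2}\big)\le\eta,
\]
where $n$ is given by \eqref{neff} with the true value of $\alpha$.
\end{teo}

\begin{proof}
Let $A$ be the constant of Lemma \ref{yield} for $\eta/2$, and let $\nu:=\lfloor n/(2A)\rfloor$. If $\nu=0$, then $n<2A$, and the assertion holds because $\Theta$ is bounded. Otherwise $\nu\ge n/(4A)$. Since $n\le rm^\alpha$ and $n\le T^\alpha$, we have
\[
1+A\nu m^{-\alpha}\le1+r/2<r+1,\qquad A\nu m^{1-\alpha}\le N/2,\qquad A\nu^{1/\alpha}\le T.
\]
So, with probability at least $1-\eta/2$, each $\bar G_s$ is the mean of $G_{s,1},\dots,G_{s,k}$ for some $k\ge\nu$. By Lemma \ref{records}, these sample means form a reversed martingale, and Doob's inequality gives
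\[
\E\bigg[\sup_{k\ge\nu}\Big|\frac1k\sum_{j\le k}G_{s,j}-\frac1{1-x_s}\Big|^2\bigg]\le\frac{4x_s}{\nu(1-x_s)^2}\lesssim\frac1\nu.
\]
The map $z\mapsto1-1/z$ is $1$-Lipschitz on $[1,\infty)$. Thus, with probability at least $1-\eta$, the vector $\hat x=(\hat x_1,\dots,\hat x_5)$ satisfies $|\hat x-\Phi(\omega)|\lesssim(\eta\nu)^{-1/2}$. Finally, Lemma \ref{identify} and \eqref{estimator} give
\[
|\hat\omega-\omega|\lesssim|\Phi(\hat\omega)-\Phi(\omega)|\le2|\hat x-\Phi(\omega)|.\qedhere
\]
\end{proof}

\begin{no}
Confidence intervals like those of \cite[Section 3]{sr} are also available. Run the algorithm until there are $\nu$ records of each type, and use only the first $\nu$ of each type in \eqref{estimator}. Let $\omega$ be an interior point of $\Theta$, let $\dot\Phi$ be the Jacobian of $\Phi$ at $\omega$, and put $M:=(\dot\Phi^\top\dot\Phi)^{-1}\dot\Phi^\top$. By Lemmas \ref{records} and \ref{identify}, the central limit theorem and the delta method,
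\[
\sqrt\nu\,(\hat\omega-\omega)\xrightarrow{d}\mathcal N\big(0,\;M\,\mathrm{diag}\big(x_s(1-x_s)^2\big)M^\top\big)\qquad\text{as }\nu\to\infty.
\]
\end{no}

\subsection{The order and the limit distribution}

Theorem \ref{lower} leaves out the functions of $\alpha$ and $\rho$. We finish by showing that this exception is necessary.

\begin{teo}\label{exception}
Let $N\ge2$, $r=1$ and $T=\infty$. Inspect the queue at the times $t_k:=2^{k^2}$ and $2t_k$, for $1\le k\le N/2$. There are estimators $\tilde\alpha$ and $\tilde\rho$ such that, for every $\omega\in\Theta$ and every initial state,
\[
\E_\omega\big[|\tilde\alpha-\alpha|+|\tilde\rho-\rho|\big]\lesssim N^{-1/2}.
\]
\end{teo}

\begin{proof}
Let $a(\alpha):=P(Z<1)$. Let $I_k$ be the indicator of $\{X^\alpha_{t_k}=0\}$, and let $I_k'$ be that of $\{X^\alpha_{t_k}=0,\ X^\alpha_{2t_k}\ne0\}$. Fix $k\ge2$ and write
\[
\mathcal G:=\F_{2t_{k-1}},\qquad D:=D_{2t_{k-1}},\qquad y:=C_{t_k}-C_{2t_{k-1}},\qquad y':=C_{2t_k}-C_{t_k}.
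\]
Given $\mathcal G$ and the whole clock, the means of $I_k$ and $I'_k$ are $P_{i,0}(y)$ and $P_{i,0}(y)(1-P_{0,0}(y'))$, where $i$ is the reading at $2t_{k-1}$. By \eqref{coupling}, they differ from $1-\rho$ and $\rho(1-\rho)\one_{\{y'>0\}}$ by at most $e^{-\xi y}+e^{-\xi y'}\one_{\{y'>0\}}$. The last term has mean $\lesssim t_k^{-\beta}$ by \eqref{interval}, with $\beta=\min\{\alpha,1-\alpha\}$. On $\{D\le t_k/2\}$, property (R) and Lemma \ref{clock} give
\[
\E[e^{-\xi y}\mid\mathcal G]\lesssim t_k^{-\alpha},\qquad
\big|P(y'>0\mid\mathcal G)-a(\alpha)\big|=P\Big(1\le Z<\frac{t_k}{t_k-D}\,\Big|\,D\Big)\lesssim\frac D{t_k},
\]
where $Z$ is independent of $D$. Consequently, the $L^1$ distance from $\E[(I_k,I'_k)\mid\mathcal G]$ to
\[
\Psi(\alpha,\rho):=\big(1-\rho,\ \rho(1-\rho)a(\alpha)\big)
\]
is
\[
\lesssim t_k^{-\beta}+\E\big[\min\{1,D/t_k\}\big]\le t_k^{-\beta}+\E\big[(D/t_k)^{\alpha/2}\big]\lesssim t_k^{-\beta}+(t_{k-1}/t_k)^{\alpha/2}.
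\]
The sum of these bounds over $k$ is $\lesssim1$. The vectors $(I_k,I'_k)$, centred at their conditional means, are bounded martingale differences. So their sample mean is at $L^1$ distance $\lesssim N^{-1/2}$ from $\Psi(\alpha,\rho)$.

The densities of $Z$ form an exponential family in $\alpha$, with statistic $-\ln Z$. Hence
\[
a'(\alpha)=\mathrm{Cov}\big(\one_{\{Z<1\}},-\ln Z\big)>0.
\]
Thus $\Psi$ has a Lipschitz inverse on the image of any compact rectangle in $(0,1)^2$. Fix such a rectangle containing all the values of $(\alpha,\rho)$ on $\Theta$, and take for $(\tilde\alpha,\tilde\rho)$ a point of it whose image is closest to the sample mean.
\end{proof}

\begin{no}
Catastrophes cannot be dropped from Theorem \ref{lower}. Suppose that $\xi=0$, $\lambda>\mu$ and $\alpha$ is known. The total number of unused potential services has finite mean, so $\E|X^\alpha_t-(\lambda-\mu)C_t|=O(1+t^{\alpha/2})$. The variables $t_k^{-\alpha}C_{t_k}$ have the law of $C_1$, which has finite variance. By (R), their conditional means given $\F_{t_{k-1}}$ differ from $1/\Gamma(1+\alpha)$ by at most $t_k^{-\alpha}C_{t_{k-1}}+2\min\{1,D_{t_{k-1}}/t_k\}$, and these errors are summable in $L^1$. Therefore
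\[
\frac{\Gamma(1+\alpha)}N\sum_{k\le N}t_k^{-\alpha}X^\alpha_{t_k}
\]
estimates $\lambda-\mu$ at the rate $N^{-1/2}$ in one round. For any $\xi>0$, however small, Theorem \ref{lower} applies to $\psi=\lambda-\mu$, whose derivative along $(0,\lambda,\mu,\xi)$ is positive, and the best rate in one round falls to $N^{-\alpha/2}$.
\end{no}

\section{Conclusion}

The estimators of \cite{sr} reach the square-root rate from a complete log of events. We have determined, up to constants and for parameters in a compact subset of $(0,1)\times(0,\infty)^3$, what can be achieved from inspections of the queue length. For the arrival, service and catastrophe rates, and for their proportions, $N$ inspections made in $r$ rounds before time $T$ give the same order of accuracy as $\min\{r^{1-\alpha}N^\alpha,T^\alpha\}$ logged events. No scheme does better, and an alternation of Poisson batches and polynomial searches attains this value. The order and the limit distribution behave differently: without a deadline, one round estimates them at the rate $N^{-1/2}$. We have not identified the optimal constants, nor their behaviour as $\alpha\to1$ or $\xi\to0$, and we do not know whether the rate $N^{-1/2}$ for $\alpha$ can be improved.

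\end{document}
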